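# The Margin Removes the Smoothest Directions: Degrees of Freedom in Nonparametric Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli, Carpentier and Kpotufe (2017) read the exponent of their active learning rate as a count of degrees of freedom, in which the margin condition removes some of the $d$ directions. We determine which directions are removed. This shows how far their rates can be improved when the regression function is smoother in some directions than in others.

- For directional smoothness $\alpha_1\le\dots\le\alpha_d$, margin exponent $\beta$ and strong density, the minimax excess risk is $n^{-(1+\beta)/(2+D)}$ up to logarithms. Here $D$ is the sum of the $d-\gamma$ largest numbers $1/\alpha_i$, and $\gamma$ depends only on $\alpha_1$ and $\beta$. In particular, the harmonic mean of the $\alpha_i$ does not determine the rate.
- A single learner attains these rates without knowing the exponents or the directions.

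## 1. Introduction

In nonparametric classification, an active learner saves labels by concentrating on the region where $\eta(x)=\mathbb E[Y\mid X=x]$ is close to $1/2$. A margin condition limits the mass of this region, and smoothness limits how many independent decisions it contains.

Following Castro and Nowak (2008) and Minsker (2012), this interaction was studied by Locatelli, Carpentier and Kpotufe (2017), hereafter LCK. For $\alpha$-Hölder $\eta$ and margin exponent $\beta$, they obtain, up to logarithms, the rate

$$n^{-\frac{1+\beta}{2+D}}\quad\text{with}\quad D=\frac{[d-(\alpha\wedge1)\beta]_+}{\alpha} \tag{1}$$

under a strong density assumption, and with $D=d/\alpha$ without it. They interpret the numerator of $D$ as the number of directions in which $\eta$ can vary quickly. They close by asking whether finer parametrizations reveal further transitions.

In an isotropic class all directions cost the same, so this interpretation cannot be tested. We therefore let $\eta$ have smoothness $\alpha=\alpha_1\le\alpha_2\le\dots\le\alpha_d$ along orthogonal directions. In passive estimation one accounts for this by replacing $\alpha$ with the harmonic mean of the $\alpha_i$. We show that this substitution fails in active learning.

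**Statistical results.** Define

$$\gamma=\begin{cases}\alpha\beta&\text{if }\alpha\le1\text{ or }\alpha\beta\le1,\\ \max(1,\beta)&\text{otherwise.}\end{cases}$$

Put $\nu=d-\gamma$ and $j=\lceil\nu\rceil$. Under strong density, the minimax rate is $n^{-(1+\beta)/(2+D)}$ with

$$\boxed{D=\frac1{\alpha_1}+\dots+\frac1{\alpha_{j-1}}+\frac{\nu-j+1}{\alpha_j}.}\tag{2}$$

- The roughest direction decides *how many* directions the margin removes, but those removed are the *smoothest*, which were the cheapest to learn. For distinct $\alpha_i$, there is a transition each time $\gamma$ crosses an integer.
- If $\alpha\le1$ or $\beta\ge1$, extra smoothness in $\lfloor\gamma\rfloor$ directions does not improve the exponent in (1), however large it is. Any extra smoothness in $\lfloor\gamma\rfloor+1$ directions improves it.
- If $|\eta-1/2|\ge\Delta_0$ almost surely, exact recovery of the Bayes classifier takes $\Delta_0^{-(2+D)}$ labels, up to logarithms.

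For example, take $(\alpha_1,\alpha_2,\alpha_3)=(1,2,4)$ and $\beta=1$. The bound (1) gives $n^{-1/2}$, and substituting the harmonic mean predicts $n^{-12/19}$. The minimax rate is $n^{-4/7}$.

**Algorithmic results.** An optimal design need not be aligned with the unknown directions. It suffices to sample uniformly on cubes around the uncertain region, provided their side is the bandwidth of the $j$th direction. The learner finds this side by comparing label costs, and selects the directions afterwards.

**Paper outline.** Sections 2 and 3 cover earlier work and the model. Section 4 states the adaptive upper bounds and the lower bounds. Section 5 describes the subroutine, and Appendix A contains the proofs.

## 2. Related Work

**Active settings.** The closest results are those of Minsker (2012) and LCK. For isotropic classes, Minsker proves a lower bound with $D=(d-\alpha\beta)/\alpha$, and LCK prove one with $D=(d-1)/\alpha$ when $\beta=1$. These agree with (2) when $\gamma=\alpha\beta$ and $\gamma=1$, respectively. Kpotufe, Yuan and Zhao (2022) show that the gains under strong density disappear if the margin condition ignores ties. Bachoc, Cesari and Gerchinovitz (2021) study the related problem of approximating level sets from sequential queries. We know of no earlier sharp rates for active classification with anisotropic smoothness.

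**Passive settings.** The harmonic mean governs anisotropic Hölder regression; see Kerkyacharian, Lepski and Picard (2001). Zhang, Peng and Yang (2026) use such classes in passive classification. Our choice of directions uses the commuting-kernel rule of Goldenshluger and Lepski (2009). Serdyukova (2026) gives recent lower bounds for unknown orientations in pointwise estimation.

**Other borrowed ideas.** The elimination scheme follows LCK. Comparing classifiers on their disagreement sets is standard; see Balcan, Hanneke and Vaughan (2010). Our covering bound uses polynomial approximation in the manner of Yomdin (1983). Fractional sums like (2) occur in the singular value function of Falconer (1988).

## 3. Preliminaries

### 3.1 The active learning setting

Let $(X,Y)\in[0,1]^d\times\{0,1\}$ with $d\ge2$, and write $g=\eta-1/2$. The Bayes classifier is $f^*=\mathbf 1\{g\ge0\}$, and the excess risk of $f$ is

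$$\mathcal E(f)=2\int_{\{f\ne f^*\}}|g|\,d\mathbb P_X.$$

As in LCK, $\eta$ is defined on $\mathbb R^d$. The learner makes at most $n$ sequential queries at arbitrary points, and a query at $x$ returns a fresh Bernoulli label of mean $\eta(x)$. As in Minsker (2012), the learner knows $\mathbb P_X$.

### 3.2 Assumptions and Definitions

Let $G_l$ be the partition of the unit cube into dyadic *cells* of side $2^{-l}$, and call $l$ their *level*. For $s>0$, let $m=\lceil s\rceil-1$. The class $\Sigma(\lambda,s)$ consists of functions whose derivatives up to order $m$ are bounded by $\lambda$, and whose derivatives of order $m$ are $(s-m)$-Hölder with constant $\lambda$.

The first three assumptions are those of LCK.

**Assumption 1 (Strong density).** Every $Q\in G_l$ of positive mass has $\mathbb P_X(Q)\ge c_12^{-ld}$.

**Assumption 2 (Smoothness).** $\eta\in\Sigma(\lambda,\alpha)$.

**Assumption 3 (Margin).** $\mathbb P_X(|g|<\Delta_0)=0$, and $\mathbb P_X(|g|\le\Delta_0+\Delta)\le c_3\Delta^\beta$ for all $\Delta>0$.

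**Assumption 4 (Directional smoothness).** There is an orthonormal frame $E=(e_1,\dots,e_d)$ such that $s\mapsto\eta(x+se_i)$ belongs to $\Sigma(\lambda,\alpha_i)$ for every $x$ and $i$. Here $\alpha=\alpha_1\le\dots\le\alpha_d$.

**Definition 1.** The class $\mathcal P(\boldsymbol\alpha,\beta,\Delta_0)$ consists of the problems satisfying Assumptions 2–4. The subclass $\mathcal P^*(\boldsymbol\alpha,\beta,\Delta_0)$ also satisfies Assumption 1.

For $\mathcal P^*$ we assume $\gamma<d$, since otherwise (1) already has $D=0$. Constants $c,C>0$ may change from line to line. They may depend on the class parameters, but never on $n$, $\delta$ or $\Delta_0$.

## 4. Adaptive Results

Our classes are not nested, so the ordered aggregation of LCK does not apply. We use a tournament instead. Fix an integer $A$ such that all $\alpha_i\in[1/A,A]$.

**Algorithm 1: Adapting to directional smoothness.** *Input:* $n\ge3$, $\delta\in(0,1)$, $\lambda$, $A$.

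1. List the $M\le C\log^dn$ vectors $b\in(0,A]^d$ whose coordinates are multiples of $1/\lceil\log n\rceil$. These are guesses for $(1/\alpha_i)_i$.
2. Run Algorithm 2 for each guess with budget $n_0=\lfloor n/(2M)\rfloor$, obtaining $f_1,\dots,f_M$.
3. For each $i<k$, query $\lfloor n/(2M^2)\rfloor$ points drawn from $\mathbb P_X(\cdot\mid f_i\ne f_k)$. Let $W_{ik}=-W_{ki}$ be the empirical error of $f_i$ minus that of $f_k$. Set $W_{ik}=0$ if the classifiers agree almost surely.
4. Return the $f_i$ minimizing $\max_kW_{ik}$.

### 4.1 Main Results

Write $\Phi(\Delta)=\Delta\,\mathbb P_X(|g|\le\Delta)$. By Assumption 3, $\Phi(\Delta)\le c_3\Delta^{1+\beta}$, and $\Phi(\Delta)=0$ for $\Delta<\Delta_0$.

**Proposition 1 (Aggregation).** Let $n\ge 2M^2$ and $\epsilon^2=2\log(2M^2/\delta)/\lfloor n/(2M^2)\rfloor$. With probability at least $1-\delta/2$,

$$\mathcal E(\hat f_n)\le3\min_i\mathcal E(f_i)+4\Phi(2\epsilon).$$

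#### 4.1.1 Rates for $\mathcal P^*(\boldsymbol\alpha,\beta,\Delta_0)$

In this subsection $D$ is given by (2).

**Theorem 1 (Adaptive upper bound).** On every problem in $\mathcal P^*(\boldsymbol\alpha,\beta,\Delta_0)$, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathcal E(\hat f_n)\le C\left(\frac{\log^C(n/\delta)}n\right)^{\frac{1+\beta}{2+D}}.$$

On the same event, $\mathcal E(\hat f_n)=0$ if $\Delta_0>0$ and $n\ge C\log^C(n/\delta)\,\Delta_0^{-(2+D)}$.

Our main result is the converse.

**Theorem 2 (Lower bound).** Let $\lambda,c_3$ be large enough and $c_1$ small enough, depending only on $d,\boldsymbol\alpha,\beta$. Put $\Lambda(x)=\log^Cx$. Every learner, even one told the frame and all parameters, satisfies the following.

1. For large $n$,
$$\sup_{\mathcal P^*(\boldsymbol\alpha,\beta,0)}\mathbb E\,\mathcal E(\hat f_n)\ge n^{-\frac{1+\beta}{2+D}}\big/\Lambda(n).$$
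2. If $\Delta_0>0$ is small and $n\le\Delta_0^{-(2+D)}/\Lambda(1/\Delta_0)$, then $\mathcal E(\hat f_n)>0$ with probability at least $3/8$ on some problem in $\mathcal P^*(\boldsymbol\alpha,\beta,\Delta_0)$.

Unless $1/\alpha<\beta<1$, both statements also hold when $\mathbb P_X$ is further required to be uniform on a finite union of cells, with $\Lambda(x)=\exp(C\sqrt{\log x})$.

These uniform marginals satisfy the two-sided density conditions of Minsker (2012) and of Audibert and Tsybakov (2007), with constants depending only on $d$.

**Remark 1 (The construction).** We place the hard points on a Cantor-type set of dimension $\nu$ that extends in the roughest directions. Assumption 1 forces additional mass near this set at every scale, and Assumption 3 requires that mass to have a large margin.

When $\gamma=\alpha\beta$, we create this margin in the roughest direction. The hard points need that same direction, so we cut holes in it and raise $\eta$ there. Cutting only at widely spaced scales supplies the required mass without changing the exponent.

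#### 4.1.2 Rates for $\mathcal P(\boldsymbol\alpha,\beta,\Delta_0)$

Without strong density, no direction is removed.

**Theorem 3 (Unrestricted marginals).** Theorem 1 and statements 1 and 2 of Theorem 2 hold for $\mathcal P(\boldsymbol\alpha,\beta,\Delta_0)$, for every $\beta\ge0$, with $D=\sum_i1/\alpha_i$.

### 4.2 General Remarks

**The harmonic mean.** The vectors $(3/2,3/2)$ and $(1,3)$ have the same harmonic mean. At $\beta=1$, both have rate $n^{-3/5}$ for unrestricted marginals. Under strong density, their rates are $n^{-3/4}$ and $n^{-2/3}$.

**The shape of the support.** The preceding example persists for the uniform distribution on the whole cube; see Section A.5. In general, however, Theorem 2 uses the freedom to choose the support, which Assumption 1 permits. We do not claim that (2) is sharp for every fixed marginal.

## 5. Non-Adaptive Subroutine

### 5.1 Description of the Subroutine

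Fix a Lipschitz kernel $k$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,A$. Given a guess $b$, an accuracy $t\le1$ and a cell $Q$ of side $r$, set

$$h_i=\min(r,t^{b_i}),\qquad V=\prod_i\frac r{h_i},\qquad m(t,r)=\lceil C_0t^{-2}V\log(n/\delta)\rceil.$$

Query $m(t,r)$ uniform points $X_s$ in the concentric cube $\tilde Q$ of side $(1+4\sqrt d)r$. For each frame $F=(u_1,\dots,u_d)$, define

$$K_F(z)=\prod_i\frac1{h_i}k\Big(\frac{\langle z,u_i\rangle}{h_i}\Big),\qquad \hat\eta_F(x)=\frac{|\tilde Q|}{m(t,r)}\sum_sK_F(x-X_s)Y_s.$$

The *local estimate* $\hat\eta$ on $Q$ is $\hat\eta_F$ for a frame $F$ minimizing

$$\sup_{F'}\ \sup_{x\in Q}\big|\hat\eta_{F'}(x)-K_F*\hat\eta_{F'}(x)\big|.\tag{3}$$

The constants $C_0$ and $C_*$ are fixed in Lemma 1 below.

**Algorithm 2: Subroutine.** Start with $\mathcal A=[0,1]^d$ and budget $n_0$. For $t=1,1/2,1/4,\dots$:

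1. Let $\mathcal A_l=\{Q\in G_l:\mathbb P_X(Q\cap\mathcal A)>0\}$. Choose $l$ minimizing $|\mathcal A_l|\,m(t,2^{-l})$. Stop if this cost is zero or exceeds the remaining budget.
2. Compute the local estimate on each $Q\in\mathcal A_l$.
3. In these cells, give each point of $\mathcal A$ with $|\hat\eta-1/2|>C_*t$ the label $\mathbf 1\{\hat\eta>1/2\}$, and remove it from $\mathcal A$.

On stopping, label the remaining points $0$.

### 5.2 Non-Adaptive Results

**Lemma 1 (Local estimation).** There are $C_0,C_*\ge1$, depending only on $d,A,\lambda$, with the following property. If $b_i\ge1/\alpha_i$ for all $i$ and $t\ge1/n$, then $\sup_Q|\hat\eta-\eta|\le C_*t$ with probability at least $1-\delta/(2n)$.

Call a cell of side $r$ *low* if it contains a point with $|g|\le4C_*r^\alpha$.

**Lemma 2 (Counting).** Under Assumptions 1–3, at most $C(l+2)^C2^{l\nu}$ cells of $G_l$ are low and have positive mass.

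**Theorem 4 (Subroutine).** Suppose $1/\alpha_i\le b_i\le1/\alpha_i+1/\log n$ for all $i$. With probability at least $1-\delta/2$, the output of Algorithm 2 agrees with $f^*$ almost surely on $\{|g|>\Delta\}$, where

$$\Delta=\big(C\log^C(n/\delta)/n_0\big)^{1/(2+D)}.$$

Here $D$ is given by (2) on $\mathcal P^*$, and $D=\sum_i1/\alpha_i$ on $\mathcal P$.

## Conclusion

The degrees of freedom of LCK correspond to actual directions, and in the worst case they are the roughest ones. We have not determined the exact logarithmic factors, nor the rates for bounded densities when $1/\alpha<\beta<1$. Our learner also queries outside the support, as the model allows, and we have not tried to make it computationally efficient.

## Appendix A. Proofs of the theoretical results

### A.1 Proof of Theorem 4

For the class $\mathcal P$, set $\nu=j=d$. The conclusion of Lemma 2 then holds trivially.

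**Step 1: A favorable event.** At most $n$ local estimates are computed, all with $t\ge n^{-1/2}$. Apply Lemma 1 to each, conditionally on the past. With probability at least $1-\delta/2$, all are accurate.

On this event, every label assigned in step 3 of Algorithm 2 is correct. After stage $t$, we have $|g|\le2C_*t$ almost surely on $\mathcal A$. At the start of stage $t$, we have $|g|\le4C_*t$ there.

**Step 2: The cost of a stage.** Let $t\ge1/n$, and consider the side $r=2^{-l}\in[t^{1/\alpha_j},2t^{1/\alpha_j})$. Since $t\le r^\alpha$, all cells of $\mathcal A_l$ are low. Lemma 2 gives

$$|\mathcal A_l|\le C(\log n)^Ct^{-\nu/\alpha_j}.$$

Since $t^{-b_i}\le e\,t^{-1/\alpha_i}$, we also have $V\le C\prod_{i<j}t^{1/\alpha_j-1/\alpha_i}$. By (2), the cost of this side is at most $C\log^C(n/\delta)\,t^{-2-D}$. The side chosen by the algorithm costs no more.

**Step 3: Conclusion.** These bounds form a geometric series. Unless $\mathcal A$ becomes null first, all stages with $t^{2+D}\ge C\log^C(n/\delta)/n_0$ are completed. The claim follows from Step 1. ∎

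### A.2 Proofs of the lemmas

**Proof of Lemma 1.** Each $K_F$ has bounded $L^1$ norm and is supported in the ball of radius $\sqrt d\,r$. Smoothing along one $e_i$ at a time, Taylor's formula and the moment conditions give

$$\|K_E*\eta-\eta\|_\infty\le C\sum_ih_i^{\alpha_i}\le Ct.\tag{4}$$

Let $Q^+$ be the $\sqrt d\,r$-neighborhood of $Q$. For $x\in Q^+$, the variables $|\tilde Q|K_F(x-X_s)Y_s$ have mean $K_F*\eta(x)$. Their absolute values and variances are at most $CV$. They are Lipschitz in $(x/r,F)$ with constant at most $Ct^{-(d+1)A}$.

Bernstein's inequality on a net of size $(2/t)^C$ now shows that, for $C_0$ large, with probability at least $1-\delta/(2n)$,

$$|\hat\eta_F-K_F*\eta|\le t\quad\text{on }Q^+\text{, for all }F.\tag{5}$$

Convolutions commute, so on $Q$,

$$\hat\eta_{F'}-K_E*\hat\eta_{F'}=K_{F'}*(\eta-K_E*\eta)+O(t)=O(t).$$

Thus (3) is $O(t)$ at the true frame, and hence at the selected frame $F$. Take $F'=E$ in (3). By (4) and (5), $\hat\eta_E=\eta+O(t)$ on $Q^+$, so $\eta-K_F*\eta=O(t)$ on $Q$. Another use of (5) completes the proof. ∎

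**Proof of Lemma 2.** On a low cell of level $l$, we have $|g|\le C2^{-l(\alpha\wedge1)}$ everywhere. By Assumptions 1 and 3, at most $C2^{l(d-(\alpha\wedge1)\beta)}$ such cells have positive mass. This proves the lemma unless $\alpha>1$ and $\beta<1$. Assume this case, so that $\gamma=\min(1,\alpha\beta)$, and put $m=\lceil\alpha\rceil-1$.

We use two facts about a cube divided into $u^d$ equal subcubes.

- A polynomial of degree at most $m$ has, on each subcube, supremum norm at least $cu^{-m}$ times its norm on the cube. This follows by rescaling and equivalence of norms.
- The zero set of a nonzero polynomial of degree at most $2m$ meets at most $C_1u^{d-1}$ subcubes. This follows from the theorem of Wongkew (1993) that, for $\varepsilon\le1$, the $\varepsilon$-neighborhood of this set has volume at most $C(d,m)\varepsilon$ in the unit cube.

For a power of two $u\ge1$, call a cell $Q$ of side $r$ *$u$-steep* if $\sup_Q|g|\ge C_2u^mr^\alpha$. Let $P$ be a Taylor polynomial of degree $m$ with $|g-P|\le C_3r^\alpha$ on $Q$, and put $\tau=(4C_*+C_3)r^\alpha$. For $C_2\ge1$ large, the first fact gives $\sup|P|\ge2\tau$ on each of the $u^d$ subcells of a $u$-steep cell. This has two consequences.

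First, a low subcell contains a point with $|P|\le\tau$, and therefore meets $\{P^2=\tau^2\}$. So at most $C_1u^{d-1}$ subcells are low.

Second, every subcell has $\sup|g|\ge r^\alpha=u^\alpha(r/u)^\alpha$. Since $\alpha>m$, there are $\theta>1$ and a power of two $u_0\ge2$ such that, if $u\ge u_0$, every subcell is $u'$-steep for some $u'\ge u^\theta$.

Start from a $u_0$-steep cell of level $k\le l$ and iterate, taking a smaller $u$ in the last step if necessary. We reach level $l$ in $O(\log(l+2))$ steps. Ancestors of low cells are low, so the starting cell contains at most $(l+2)^C2^{(l-k)(d-1)}$ low cells of level $l$.

Call a cell *flat* if it is not $u_0$-steep. The unit cube is flat. By Assumptions 1 and 3, at most $C2^{k(d-\alpha\beta)}$ flat cells of level $k$ have positive mass. Every cell is flat or lies in a $u_0$-steep child of a flat cell. The required count is therefore at most

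$$C(l+2)^C\sum_{k\le l}2^{k(d-\alpha\beta)}2^{(l-k)(d-1)}\le C(l+2)^{C+1}2^{l\nu}.\qquad∎$$

### A.3 Proof of Proposition 1 and the upper bounds

Let $p_{ik}=\mathbb P_X(f_i\ne f_k)$, so that $p_{ik}\mathbb EW_{ik}=\mathcal E(f_i)-\mathcal E(f_k)$. By Hoeffding's inequality, all $W_{ik}$ are within $\epsilon$ of their means with probability at least $1-\delta/2$.

Let $f_k$ be the best candidate and $f_i$ the selected one. On this event $\max_sW_{ks}\le\epsilon$, so $W_{ik}\le\epsilon$. Hence

$$\mathcal E(f_i)-\mathcal E(f_k)\le2\epsilon p_{ik}.$$

Every classifier satisfies $\mathbb P_X(f\ne f^*)\le\mathbb P_X(|g|\le2\epsilon)+\mathcal E(f)/(4\epsilon)$. The right side of the display is thus at most $2\Phi(2\epsilon)+(\mathcal E(f_i)+\mathcal E(f_k))/2$. Rearranging proves Proposition 1.

One guess satisfies the hypothesis of Theorem 4, and its classifier has excess risk at most $2\Phi(\Delta)$. Since $M\le C\log^dn$, with probability at least $1-\delta$,

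$$\mathcal E(\hat f_n)\le10\,\Phi(\Delta_n),\qquad \Delta_n=\big(C\log^C(n/\delta)/n\big)^{1/(2+D)}.$$

Here we may assume $\Delta_n\le1$, the bound being trivial otherwise. This proves Theorem 1 and the upper bounds in Theorem 3. ∎

### A.4 Proof of Theorem 2

We use the coordinate frame. Put $\sigma_i=\min\{1,[\nu-i+1]_+\}$, so that $\sum_i\sigma_i=\nu$ and $\sum_i\sigma_i/\alpha_i=D$. There are two cases.

- *Case I:* $\gamma=\alpha\beta$. Set $\kappa=\alpha$ and $i_0=1$.
- *Case II:* $\gamma\ne\alpha\beta$. Then $\alpha>1$, $\gamma\ge1$ and $\sigma_d=0$. Set $\kappa=1$ and $i_0=d$.

In both cases $\kappa\le\alpha$ and $\kappa\beta\le\gamma$. The second inequality is an equality unless $1/\alpha<\beta<1$.

Given a small $t_0>0$, we use one of the choices

$$p=q=\lceil\log_2\log(1/t_0)\rceil\qquad\text{or}\qquad p=1,\quad q=\lceil\sqrt{\log(1/t_0)}\rceil.\tag{6}$$

Let $L$ be the largest multiple of $q$ such that $t:=2^{-\kappa L}\ge t_0$. Let $l_0$ be the smallest multiple of $q$ with $\nu l_0\ge(2d+1)q$. Then $t\le2^{\kappa q}t_0$ and $l_0\le Cq<L$. For $1\le i\le d$, put $l_i=\lfloor\kappa L/\alpha_i\rfloor\le L$.

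**Step 1: The hard set.** Call a position $l$ *free in coordinate $i$* if

$$l_0<l\le L,\qquad\lfloor l\sigma_i\rfloor>\lfloor(l-1)\sigma_i\rfloor,\qquad l\notin\{l_i+1,l_i+2\}.$$

For $l_0\le l\le L$, the number of free positions up to $l$ lies between $\sigma_i(l-l_0)-3$ and $\sigma_i(l-l_0)+1$. Let $T^0$ consist of the $x\in[0,1)^d$ whose binary digits vanish at all non-free positions up to $L+3$.

The *checkpoints* are $0,1,\dots,l_0,l_0+q,l_0+2q,\dots,L$. Write $k'$ for the checkpoint following $k$. We define pairwise disjoint intervals, called *holes*, as follows.

- For $1\le k\le l_0$, the only hole of order $k$ is $[2^{-k},2^{1-k})$.
- For a checkpoint $k>l_0$, the holes of order $k$ are the dyadic intervals of length $2^{-k}$ whose last $p$ digits all equal $1$ and which lie in no hole of smaller order.

The *hard set* is

$$T=\{x\in T^0:x_{i_0}\text{ lies in no hole}\}.$$

In Case II, $T=T^0$. In Case I, the digits of a uniform point of $T^0$ are independent, and each equals $1$ with probability at most $1/2$. Under either choice in (6),

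$$|T|/|T^0|\ge(1-2^{-p})^{L/q}\ge2^{-Cq}.\tag{7}$$

**Step 2: The marginal.** For a checkpoint $k$, let $U_k$ be the union of the cells of level $k$ that meet $T$. For $k<L$, put

$$B_k=\{x\in U_k:x_{i_0}\text{ lies in the middle half of a hole of order }k'\}.$$

All intervals are half-open. Set $\rho=2^{(p-1)(d+1)}$. Let $\mu$ be the measure on $S=T\cup\bigcup_kB_k$ with density

$$1\text{ on }B_k\ (k<l_0),\qquad\rho\text{ on }B_k\ (k\ge l_0),\qquad\rho\,2^{L(\gamma-\kappa\beta)}\text{ on }T.$$

For $k<l_0$ we have $|U_k|=2^{-kd}$. For $k\ge l_0$, counting free positions gives $|U_k|\le2^d2^{-k\gamma-\nu l_0}$. Also $|T|=8^{-d}|U_L|$ and $|T^0|\ge2^{-L\gamma-Cq}$. By the choice of $l_0$ and (7),

$$\mu(B_k)\le2^d2^{-\gamma k'},\qquad2^{-Cq}t^\beta\le\mu(T)\le t^\beta.\tag{8}$$

Moreover, $1/4=\mu(B_0)\le\mu(S)\le1+\rho2^{-l_0d}+\mu(T)\le3$. We take $\mathbb P_X=\mu/\mu(S)$. If $p=1$ and $\kappa\beta=\gamma$, this is the uniform distribution on $S$, a finite union of cells.

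**Step 3: Strong density.** We show that $\mu(Q)\ge8^{-d}|Q|$ for every cell $Q$ meeting $S$. Let $l$ be its level.

(a) Suppose $Q$ meets $B_k$ and $l\ge k$. If $k<l_0$, at least a quarter of $Q$ lies in $B_k$. If $k\ge l_0$, no hole of order at most $k$ meets the projection of $U_k$ on coordinate $i_0$. Within each cell of $U_k$, the holes of order $k'$ therefore repeat with period $2^{p-k'}\le2^{-k}$. At least a fraction $2^{-p-1}$ of $Q$ lies in $B_k$, so $\mu(Q)\ge2^{(p-1)d}|Q|/4$.

(b) Suppose $Q$ meets $T$ and $l\ge L$. Since $T$ is a union of cells of level $L+3$, we get $\mu(Q)\ge\rho8^{-d}|Q|$.

(c) In the remaining case, $Q$ meets $T$ and $l<L$. Indeed, a cell of level below $k$ that meets $B_k$ contains a cell of $U_k$. Choose the checkpoint with $k\le l<k'$. If $k<l_0$ or $l\le k'-p$, then $Q$ meets $B_k$ and (a) applies. Otherwise $Q$ contains a cell $Q'$ of level $k'\le l+p-1$ that meets $T$. Applying (a) or (b) to $Q'$ gives

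$$\mu(Q)\ge2^{(p-1)d}8^{-d}|Q'|\ge8^{-d}|Q|.$$

Thus Assumption 1 holds with $c_1=8^{-d}/3$.

**Step 4: The regression functions.** Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Define

$$g_0(x)=\begin{cases}\displaystyle\frac14\sum_{\text{holes }J}|J|^\alpha\,\psi\Big(\frac{x_1-\inf J}{|J|}\Big)&\text{in Case I},\\[2mm] \frac14\sin x_d&\text{in Case II}.\end{cases}$$

In both cases, $g_0\ge2^{-\kappa k'}/8$ on $B_k$, and $0\le g_0\le t/32$ on $T$.

For $z\in\prod_i2^{-l_i}\mathbb Z$, put

$$R_z=z+\prod_i2^{-l_i}\big[-\tfrac14,\tfrac34\big),\qquad\Psi_z(x)=\prod_i\psi\big(2^{l_i}(x_i-z_i)+\tfrac14\big).$$

The boxes $R_z$ are disjoint, and $\Psi_z$ is supported in $R_z$. Since digits $l_i+1$ and $l_i+2$ of $x_i$ vanish on $T$, we have $\Psi_z=1$ on $T\cap R_z$.

Let $Z$ index the boxes meeting $T$, and put $N=|Z|$. The nonempty sets $T^0\cap R_z$ have equal volume. In Case I we have $l_1=L$, so each of these sets is either kept or removed entirely in passing to $T$. Counting free positions and using (7), we obtain in both cases

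$$N\ge2^{-Cq}t^{-D},\qquad\mathbb P_X(T\cap R_z)=\mathbb P_X(T)/N\quad(z\in Z).\tag{9}$$

For $\omega\in\{-1,1\}^Z$, define

$$g_\omega=g_0+\frac t{16}\sum_{z\in Z}\omega_z\Psi_z,\qquad\eta_\omega=\tfrac12+g_\omega\in\big[\tfrac3{16},\tfrac{13}{16}\big].$$

Then

$$\omega_zg_\omega\ge t/32\ \text{ on }T\cap R_z,\qquad g_\omega\ge2^{-\kappa k'}/16\ \text{ on }B_k.\tag{10}$$

**Step 5: Smoothness and margin.** The $s$th derivative of $g_\omega-g_0$ in coordinate $i$ is bounded by $C_st2^{sl_i}\le C_s2^{(s-\alpha_i)l_i}$. All its mixed derivatives of order $s$ are bounded by $C_s2^{(s-\alpha)l_1}$. Interpolating between consecutive orders bounds the Hölder norms in Assumptions 2 and 4.

In Case I, $g_0$ depends only on $x_1$ and is a sum of bumps on disjoint intervals, with uniformly bounded $\alpha$-Hölder norms. In Case II it is a fixed smooth function. Both assumptions therefore hold with $\lambda$ independent of $t_0$.

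By (10), $\mathbb P_X(|g_\omega|\le u)=0$ for $u<t/32$. For $u\ge t/32$ and $\beta>0$, (8) and $\gamma\ge\kappa\beta$ give

$$\mathbb P_X(|g_\omega|\le u)\le4t^\beta+C\sum_{k:\,2^{-\kappa k'}\le16u}2^{-\kappa\beta k'}\le Cu^\beta.$$

For $\beta=0$ the bound $Cu^\beta$ is trivial. If $\Delta_0\le t/64$ and $\Delta_0+\Delta\ge t/32$, then $\Delta_0+\Delta\le2\Delta$. Hence Assumption 3 holds for every $\Delta_0\le t/64$, with $c_3$ independent of $t_0$.

**Step 6: Testing.** We use Assouad's argument with the chain rule for adaptive queries, the latter as in Castro and Nowak (2008). Let $P_\omega$ be the law of the learner's transcript, and let $n_z$ be its number of queries in $R_z$. Write $\omega^z$ for $\omega$ with sign $z$ reversed.

The functions $\eta_\omega$ and $\eta_{\omega^z}$ differ only in $R_z$, and by at most $t/8$. Therefore

$$\mathrm{KL}(P_\omega\|P_{\omega^z})\le\tfrac18t^2\,\mathbb E_\omega n_z.$$

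Suppose $nt^2\le N$. By the Pinsker and Jensen inequalities, the total variation distance between these laws, averaged over $\omega$ and $z$, is at most $1/4$.

Any classifier is wrong on at least half of $T\cap R_z$ under one of $\omega,\omega^z$. The average probability of such an error is therefore at least $3/8$. By (9) and (10), each such error contributes at least $t\,\mathbb P_X(T)/(32N)$ to the excess risk. Together with (8), this yields

$$\max_\omega\mathbb E_\omega\mathcal E(\hat f_n)\ge2^{-Cq}t_0^{1+\beta},\qquad\max_\omega P_\omega\big(\mathcal E(\hat f_n)>0\big)\ge\tfrac38,$$

whenever $n\le2^{-Cq}t_0^{-(2+D)}$.

For statement 1, take $t_0=(n\Lambda(n))^{-1/(2+D)}$ with the constant in $\Lambda$ large enough, and then enlarge that constant to absorb the losses. For statement 2, take $t_0=64\Delta_0$. The two choices in (6) give the two forms of $\Lambda$. ∎

### A.5 Unrestricted and uniform marginals

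**Lower bounds in Theorem 3.** Carry out Steps 1 and 4 of Case I with $\nu=d$, and define $B_0$ as before. Let $\mathbb P_X$ put mass $t^\beta/2$ uniformly on $T$, and the rest uniformly on $B_0$. By (10), $|g_\omega|\ge t/32$ on $T$ and $g_\omega\ge2^{-\alpha}/16$ on $B_0$. So Assumption 3 holds for $\Delta_0\le t/64$. Smoothness is unchanged, and Step 6 applies with $D=\sum_i1/\alpha_i$. ∎

**The uniform distribution on the cube.** Let $\alpha\ge1$ and $\beta=1$, so that $D=\sum_{i<d}1/\alpha_i$. Here it suffices to stretch the construction in Theorem 3 of LCK. Take

$$g_\omega(x)=\tfrac14\sin(x_d-\tfrac12)+\frac t{16}\sum_z\omega_z\Psi_z(x_1,\dots,x_{d-1}),$$

with $N\asymp t^{-D}$ disjoint bumps of sides $t^{1/\alpha_i}$, $i<d$. The margin condition holds because $\partial_dg_\omega\ge c$ on the cube.

For each $z$, the set where $\Psi_z=1$ and $|x_d-1/2|\le t/8$ has volume at least $ct/N$, and $\omega_zg_\omega\ge t/32$ on it. Step 6 gives expected excess risk at least $ct^2$ when $nt^2\le N$. The minimax risk for the uniform marginal is thus at least $cn^{-2/(2+D)}$, matching Theorem 1 up to logarithms. ∎
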